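\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{defn}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Lifts at the Critical Point]{Lifts of the Gibbs Sampler Without Critical Slowing Down in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

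\begin{abstract}
A \textit{lift} of a Markov chain makes the same moves at the same stationary frequencies, but may use memory to decide their order. The general bounds on lifting due to Chen, Lov\'asz and Pak and to Ramanan and Smith contain a logarithmic factor that is too large to decide whether lifting helps a spin system at its critical point. We show that in high dimensions it does. Consider the Gibbs sampler for the nearest-neighbor Ising model on any $n$ sites of $\Z^d$, $d\geq 10$, at any inverse temperature $\beta\leq\beta_c$ and with any external field. We prove that its conductance is of order $1/n$, that its best lift has relaxation time of order $n$, and that it has a lift with mixing time $O(n\log n)$. The sampler itself needs at least a constant times $n^{1+2/d}$ steps on a critical cube with free boundary and no field. The bounds on conductance and lifts also hold for a continuous-spin model on $[-1,1]^n$ when $d$ is large, and in every dimension $d\geq5$ for sufficiently spread-out exponential interactions. The lifts are built from stochastic localization; we do not claim that they can be simulated efficiently.
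\end{abstract}

\maketitle

\section{Introduction}

The cost of a Markov chain Monte Carlo algorithm is governed by the mixing time of its chain, and a natural way to shorten that time is to give the chain some memory. A \textit{lift} does this while keeping the stationary frequency of every move unchanged (see Definition \ref{DefLift}). The first example, due to Diaconis, Holmes and Neal \cite{DHN}, adds a direction of travel to a one-dimensional random walk and replaces its mixing time by the square root. One would like to know how much can be gained in this way for the high-dimensional chains that are used in practice.

Chen, Lov\'asz and Pak \cite{CLP} studied this question for a finite chain with stationary distribution $\pi$, mixing time $\tau$ and conductance $\Phi$. For their notion of mixing time, the best lift satisfies
\begin{equation}\label{EqCLP}
c\sqrt{\frac{\tau}{\log(1/\min_x\pi(x))}}\;\leq\;\widehat\tau\;\leq\;\frac{C\log(1/\min_x\pi(x))}{\Phi}.
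\end{equation}
Ramanan and Smith \cite{RS} observed that the logarithm deprives the lower bound of its force on large or continuous state spaces. They replaced $\min_x\pi(x)$ by a quantity $\pi_\ast$, roughly the least mass of a set over which one step of the chain is spread.

These results leave open one of the cases in which acceleration is most wanted: the Gibbs sampler for $n$ interacting spins at a critical point. One step changes one spin, so $\pi_\ast$ is exponentially small in $n$ for discrete spins, and no positive $\pi_\ast$ exists for continuous spins. Since $\Phi=O(1/n)$, the upper bound in \eqref{EqCLP} is never better than $n^2$. The sampler itself suffers from \textit{critical slowing down}: the number of updates needed per site grows like a power of the size of the system. Lifting is known to speed up the magnetization of the critical Curie--Weiss model, which is a one-dimensional chain \cite{TCV,BR}. The same device gave no significant gain on the square lattice \cite{Vuc}.

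Our main result, Theorem \ref{ThmMain}, shows that lifting can remove critical slowing down on high-dimensional lattices. For the nearest-neighbor Ising model on any $n$ sites of $\Z^d$, with $d\geq10$ and $\beta\leq\beta_c$, we obtain
\[
\Phi=\Theta(1/n),\qquad \min_{\text{lifts}}\widehat\tau_{\rel}=\Theta(n),\qquad \min_{\text{lifts}}\widehat\tau=O(n\log n).
\]
Here $\widehat\tau_\rel$ is the $L^2$ relaxation time, and $\widehat\tau$ is the total variation mixing time from the worst starting state. These are the orders that the Gibbs sampler has for independent spins. The theorem also covers a continuous-spin model for large $d$, and sufficiently spread-out exponential interactions for all $d\geq5$. It is an existence result: our lifts store a whole path in their memory and are not proposed as practical algorithms.

Even the conductance bound appears to be new. The closest earlier work is that of Bauerschmidt and Dagallier \cite{BD}, who proved a log-Sobolev inequality for the critical Ising model in $d\geq5$ with a constant that is polynomial in the volume. No bound on the spectral gap can give our estimate, because on a critical cube the gap is polynomially smaller than $1/n$ (see Example \ref{ExCube}). Miao \cite{Miao} recently gave a near-linear-time Ising sampler at the tree uniqueness threshold, which on $\Z^d$ lies strictly below $\beta_c$.

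The proof constructs a random path of single-site moves from an arbitrary configuration $x$ to an independent sample from $\pi$, in such a way that no move is overused. This is a multicommodity flow in the sense of Sinclair \cite{Sin}, and the idea of turning a flow into a lift comes from \cite{CLP}. To build the path we use Eldan's stochastic localization \cite{Eld}, which writes $\pi$ as a mixture of product measures \cite{EKZ}. The localization can be driven either by noisy observations of a sample $x$ \cite{EM} or by an autonomous stochastic differential equation. We use the first description up to time $u$ and the second afterwards, with the same noise. Sliding $u$ down to zero then erases $x$.

As in \cite{BD}, we control covariances with the inequality of Ding, Song and Sun \cite{DSS}, and as in \cite{MS}, we differentiate the solution of the localization equation. Those papers estimate operator norms, which diverge at the critical point. Our path needs only the speed of one coordinate at a time. That speed is an average over all Fourier modes, and in high dimensions the few slow modes contribute little to it.

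Section \ref{SecMain} contains the definitions and the main statements. In Section \ref{SecLift} we construct lifts from random paths on a general state space. In Section \ref{SecGeneral} we construct the paths for any bounded spin system that satisfies a covariance bound, and in Section \ref{SecDerive} we deduce Theorem \ref{ThmMain}. Appendix \ref{AppWalk} estimates a random walk integral. Appendix \ref{AppSlow} proves the lower bounds for the unlifted chain that are quoted in Example \ref{ExCube}.

\section{Notation, Definitions and Main Results}\label{SecMain}

\subsection{Notation and Definitions}

All state spaces are standard Borel. An inequality between measures holds on every measurable set, and an inequality between matrices or vectors holds \textit{entry by entry}. We write $\one$ for the vector of ones and $\diag(\mu)$ for the image of a measure $\mu$ under $x\mapsto(x,x)$.

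Let $K$ be a kernel on $\Omega$ with stationary distribution $\pi$. Its ergodic flow is $Q(dx,dy)=\pi(dx)K(x,dy)$, and its conductance is
\[
\Phi=\inf_{0<\pi(S)\leq1/2}\frac{Q(S\times S^c)}{\pi(S)}.
\]
The kernel is reversible if $Q$ is symmetric, and $\frac12$-lazy if $K(x,\{x\})\geq\frac12$ for all $x$. In the latter case $\diag(\pi)\leq2Q$. The mixing time and the relaxation time are
\[
\tau=\min\Big\{t:\sup_x\|K^t(x,\cdot)-\pi\|_{TV}<\tfrac14\Big\},\qquad
\tau_\rel=\min\big\{t:\|K^t\|_{L^2_0(\pi)}\leq e^{-1}\big\},
\]
where the last norm is the operator norm on functions of mean zero. This form of the relaxation time, which suits nonreversible chains, is taken from \cite{EL}. The next definition is equivalent to the one in \cite{RS}.

\begin{defn}[Lift]\label{DefLift}
A kernel $\widehat K$ on $\widehat\Omega$ with stationary distribution $\widehat\pi$ is a lift of $K$ if there is a measurable map $f:\widehat\Omega\to\Omega$ such that $(f(\widehat X_0),f(\widehat X_1))$ has law $Q$ when $\{\widehat X_t\}$ is a $\widehat K$-chain started from $\widehat\pi$.
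\end{defn}

Quantities that belong to a lift carry a hat.

We now describe the chains of interest. Let $\Lambda$ be a set of $n\geq2$ sites, let $\rho$ be a probability measure on $[-1,1]$, and let $\Omega=(\operatorname{supp}\rho)^\Lambda$. Let $M$ be a symmetric positive semidefinite matrix indexed by $\Lambda$, with nonnegative entries. For $b\geq0$ and $y\in\R^\Lambda$, set
\begin{equation}\label{EqModel}
\pi_{b,y}(dx)=\frac1{Z_b(y)}\exp\Big(\frac b2\langle x,Mx\rangle+\langle y,x\rangle\Big)\prod_{i\in\Lambda}\rho(dx_i).
\end{equation}
This measure has mean $m_b(y)=\nabla\log Z_b(y)$ and covariance matrix $C_b(y)=\nabla m_b(y)$. The target is $\pi=\pi_{\beta,h}$, and its \textit{Gibbs sampler} is
\[
K=\frac12I+\frac1{2n}\sum_{i\in\Lambda}K_i,
\]
where $K_i$ redraws $x_i$ from its conditional law under $\pi$ given the other spins.

In a \textit{lattice model}, $\Lambda\subset\Z^d$ and $M(i,j)=J(i-j)+\alpha\one_{\{i=j\}}$. We consider two interactions, each with $\sum_zJ(z)=1$:
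\begin{itemize}
\item \textit{nearest-neighbor}: $J(z)=\frac1{2d}\one_{\{|z|_1=1\}}$ and $\alpha=1$;
\item \textit{exponential}: $J(z)=\big(\frac{1-q}{1+q}\big)^dq^{|z|_1}$ and $\alpha=0$, where $0<q<1$.
\end{itemize}
Both make $M$ positive semidefinite, as the Fourier transforms in Appendix \ref{AppWalk} show. The spins are either \textit{Ising}, $\rho=\Unif(\{-1,1\})$, or \textit{continuous}, $\rho=\Unif([-1,1])$. For Ising spins the diagonal of $M$ has no effect on \eqref{EqModel}. For continuous spins it is part of the model.

By Griffiths' inequalities, $G^\Lambda_b:=C_b(0)$ is nonnegative and increases with $\Lambda$ and $b$. Its limit as $\Lambda\uparrow\Z^d$ is translation invariant, and we write it as $G_b(i-j)$. The susceptibility and the critical point are
\[
\chi(b)=\sum_{z\in\Z^d}G_b(z),\qquad\beta_c=\sup\{b:\chi(b)<\infty\}.
\]
For Ising spins this is the usual critical point \cite{ABF}.

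\subsection{Statement of Main Results}

\begin{assumption}\label{AsmLattice}
The lattice model is of one of the following kinds:
\begin{enumerate}
\item Ising spins with nearest-neighbor interaction, and $d\geq10$;
\item continuous spins with nearest-neighbor interaction, and $d\geq d_0$;
\item Ising or continuous spins with exponential interaction, $d\geq5$ and $q\geq q_0(d)$.
\end{enumerate}
Here $d_0<\infty$ and $q_0(d)<1$ are constants chosen in Section \ref{SecDerive}.
\end{assumption}

\begin{thm}[Lifting up to the Critical Point]\label{ThmMain}
Under Assumption \ref{AsmLattice} there is a constant $C$, depending only on $d$, $J$ and $\rho$, with the following property. For every $\Lambda\subset\Z^d$ with $2\leq n=|\Lambda|<\infty$, every $0\leq\beta\leq\beta_c$ and every $h\in\R^\Lambda$, the Gibbs sampler $K$ of $\pi_{\beta,h}$ satisfies:
\begin{enumerate}
\item $\frac1{Cn}\leq\Phi\leq\frac1{2n}$;
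\item $K$ has a lift with $\widehat\tau_\rel\leq Cn$, and a lift with $\widehat\tau\leq Cn\log n$;
\item every lift of $K$ has $\widehat\tau_\rel\geq n/2$ and $\widehat\tau\geq n/2$.
\end{enumerate}
\end{thm}

\begin{remark}
Some comments on the scope of the theorem follow.
\begin{enumerate}
\item The field $h$ is arbitrary, so every fixed boundary condition is allowed. Periodic boundary conditions are not covered.
\item The bound $d\geq10$ comes from our method. It is larger than $5$ mainly because a diagonal must be added to the nearest-neighbor interaction to make it positive semidefinite. We have not settled the nearest-neighbor case in lower dimensions.
\item We expect the conclusion to fail in the plane. The four-arm exponent of critical planar spin clusters is $21/8>2$ \cite{Wu}, which suggests that crossing events have few pivotal sites and form bottlenecks. We do not prove this here.
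\item We do not know whether the factor $\log n$ in the mixing time is needed.
\end{enumerate}
\end{remark}

\begin{example}\label{ExCube}
Let $\Lambda=\{-L,\ldots,L\}^d$, $\beta=\beta_c$ and $h=0$. By Appendix \ref{AppSlow}, both $\tau$ and $\tau_\rel$ are at least $cnL$ in every case of Assumption \ref{AsmLattice}, and at least $cnL^2$ in case (1). So for the Ising model in $d\geq10$, lifting reduces the relaxation time from at least $cL^2$ updates per site to a bounded number.
\end{example}

Our lifts are built from objects of the following kind.

\begin{defn}[Routing]
A routing for $K$ assigns to every $x\in\Omega$, measurably, the law $\P_x$ of a finite random sequence $(\gamma_0,\ldots,\gamma_N)$ with $\gamma_0=x$ and $\gamma_N\sim\pi$. It has length at most $\ell$ if $\sup_x\E_x[N]\leq\ell$. It has congestion at most $\kappa$ if
\[
\int\E_x\Big[\sum_{s<N}\delta_{(\gamma_s,\gamma_{s+1})}\Big]\pi(dx)\leq\kappa\,Q.
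\]
\end{defn}

\begin{thm}[Lifts from Routings]\label{ThmRouting}
Let $K$ be a $\frac12$-lazy reversible kernel that has a routing with congestion at most $\kappa$, where $\kappa\geq1$. Then, with $C$ a universal constant:
\begin{enumerate}
\item $\Phi\geq1/(2\kappa)$;
\item $K$ has a lift with $\widehat\tau_\rel\leq C\kappa$;
\item if the routing has length at most $\ell$, then $K$ has a lift with $\widehat\tau\leq C(\kappa+\ell)$.
\end{enumerate}
\end{thm}

Part (1) is standard \cite{Sin}. Part (3) is a version of Theorem 3.2 of \cite{CLP} for general state spaces and total variation mixing.

\section{Lifts from Routings}\label{SecLift}

This section proves Theorem \ref{ThmRouting}. The lifted chain will alternate between resting and following a stored path of fixed length $T$. For a finite measure $\Gamma$ on paths $(\gamma_0,\ldots,\gamma_T)$, let
\[
\lambda_\Gamma=\Gamma(\gamma_0\in\cdot),\qquad E_\Gamma=\frac1T\sum_{s<T}\Gamma\big((\gamma_s,\gamma_{s+1})\in\cdot\big),
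\]
and let $\Gamma^{\mathrm{rev}}$ be the image of $\Gamma$ under time reversal.

\begin{lemma}\label{LemLift}
Let $K$ be $\frac12$-lazy and reversible, and let $T\geq8$. Suppose that $\Gamma=\Gamma^{\mathrm{rev}}$, $\lambda_\Gamma\leq\pi$ and $E_\Gamma\leq3Q$. Then there are a measure $\mu$ of mass $\frac45$ with $\frac35\pi\leq\mu\leq\pi$, a $\mu$-reversible kernel $P$ and a lift $\widehat K$ of $K$ such that
\begin{align}
\mu(dx)P(x,dy)&\geq\tfrac1{12}\Gamma(\gamma_0\in dx,\gamma_T\in dy),\label{EqSkeleton}\\
\widehat K^{4T}&\geq e^{-32}A_1PA_2.\label{EqMinor}
\end{align}
Here $A_1$ and $A_2$ are Markov kernels with $\widehat\pi A_1=\frac54\mu$ and $\frac54\mu A_2=\widehat\pi$.

Suppose further that $\Gamma\geq\int\Gamma_x\,\pi(dx)$, where each $\Gamma_x$ is a subprobability measure on paths from $x$. Then we may arrange that $P(x,\cdot)\geq\frac1{12}\Gamma_x(\gamma_T\in\cdot)$ for every $x$.
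\end{lemma}

\begin{proof}
We first add paths that use up the rest of $Q$. The measure $E_\Gamma$ is symmetric. Its marginal $\nu$ satisfies $\nu\leq3\pi$ and has the same mass as $\lambda_\Gamma$. Set
\[
\mu=\tfrac45\big(\pi+\tfrac1{12}\lambda_\Gamma-\tfrac1{12}\nu\big),\qquad Q'=Q-\tfrac14\diag(\mu)-\tfrac1{12}E_\Gamma.
\]
Then $\mu$ has the stated mass and bounds. The measure $Q'$ is symmetric, satisfies $Q'\geq Q-\frac12Q-\frac14Q\geq0$, and has marginal $\mu-\frac1{12}\lambda_\Gamma$. Let $\Gamma'$ be the path measure of $T$ steps of the stationary reversible chain with unnormalized flow $Q'$, and put $\Theta=\Gamma'+\frac1{12}\Gamma$. Then
\begin{equation}\label{EqTheta}
\Theta=\Theta^{\mathrm{rev}},\qquad\lambda_\Theta=\mu,\qquad E_\Theta+\tfrac14\diag(\mu)=Q.
\end{equation}

Disintegrate $\Theta=\int\Theta_x\,\mu(dx)$ according to the starting point, and let $P(x,\cdot)=\Theta_x(\gamma_T\in\cdot)$. This kernel is $\mu$-reversible and satisfies \eqref{EqSkeleton}. Under the further hypothesis, $\mu\leq\pi$ gives $\Theta_x\geq\frac1{12}\Gamma_x$ for almost every $x$, and we redefine $\Theta_x$ on the exceptional set so that this holds for every $x$.

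Let $\widehat\Omega$ be the disjoint union of $\Omega$, whose points we call resting states, and $\Omega^{T+1}\times\{0,\ldots,T-1\}$. Put $f(x)=x$ and $f(\gamma,s)=\gamma_s$. With $p=4/T$, the kernel $\widehat K$ acts as follows:
\begin{itemize}
\item from a resting state $x$, with probability $p$ draw $\gamma\sim\Theta_x$ and go to $(\gamma,0)$, and otherwise stay at $x$;
\item from $(\gamma,s)$ with $s<T-1$, go to $(\gamma,s+1)$;
\item from $(\gamma,T-1)$, go to the resting state $\gamma_T$.
\end{itemize}
Let $\widehat\pi$ equal $\frac14\mu$ on the resting states and $\frac1T\Theta$ on each of the other $T$ layers. This is a probability measure. It is stationary because the flows into and out of the resting states both equal $\mu/T$. By \eqref{EqTheta} its ergodic flow projects to $Q$, so $\widehat K$ is a lift.

Let $A_1$ send $x$ to $x$ and $(\gamma,s)$ to $\gamma_T$, and let
\[
A_2(x,\cdot)=\tfrac15\delta_x+\tfrac45\,\Theta_x\otimes\Unif(\{0,\ldots,T-1\}).
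\]
These kernels map $\widehat\pi$ and $\frac54\mu$ to each other.

From any state, the chain reaches the resting state prescribed by $A_1$ after a deterministic number $r\leq T$ of steps. The later waiting times are geometric and independent of the paths drawn, and $(1-p)^{4T}\geq e^{-32}$. We consider trajectories that complete exactly one further path by time $4T$, which contributes one application of $P$. The probability of doing so and being at rest at time $4T$ is at least $Tp\,e^{-32}$. To be in layer $s$ instead, the two waiting times must sum to $3T-r-s\geq T+1$. There are at least $T$ ways for this to happen, so its probability is at least $Tp^2e^{-32}$. As $Tp\geq\frac15$ and $Tp^2\geq\frac4{5T}$, this proves \eqref{EqMinor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRouting}]
(1) If $\gamma_0\sim\pi$, the two ends of the path are independent samples from $\pi$. Every path from $S$ to $S^c$ has a step in $S\times S^c$, so $\pi(S)\pi(S^c)\leq\kappa Q(S\times S^c)$.

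(2) Draw a path from the routing with $\gamma_0\sim\pi$, and reverse it with probability $\frac12$. The result, again written $(\gamma_0,\ldots,\gamma_N)$, has a law invariant under reversal. Its ends are still independent with law $\pi$, and it satisfies the same congestion bound because $Q$ is symmetric.

Let $T=\lceil8\kappa\rceil$, and let $S\sim\Unif(\{0,\ldots,T-1\})$ be independent of the path. The congestion bound gives
\begin{equation}\label{EqStopped}
\P[S<N,\ \gamma_S\in\cdot\,]\leq\frac\kappa T\,\pi\leq\frac\pi8.
\end{equation}
Let $\Gamma^0$ be the law of $(\gamma_{s\wedge S\wedge N})_{s\leq T}$. By \eqref{EqStopped} the law of its last point is at most $\frac98\pi$, and so $E_{\Gamma^0}\leq\frac18Q+\frac98\diag(\pi)\leq3Q$. Let $\Gamma^1$ be the law of a constant path at a point drawn from $\pi$. Lemma \ref{LemLift} then applies to $\Gamma=\frac14(\Gamma^0+(\Gamma^0)^{\mathrm{rev}}+\Gamma^1)$.

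Let $g$ have mean $0$ and variance $1$ under $\pi$, and put $\mathcal E=\E[(g(\gamma_0)-g(\gamma_{S\wedge N}))^2]$. By \eqref{EqStopped},
\[
\E[g(\gamma_0)^2;S<N]\leq2\mathcal E+2\E[g(\gamma_S)^2;S<N]\leq2\mathcal E+\tfrac14.
\]
By reversal, the same bound holds with $\gamma_N$ in place of $\gamma_0$. Splitting according to whether $S\geq N$, we find
\[
2=\E[(g(\gamma_0)-g(\gamma_N))^2]\leq\mathcal E+4\big(2\mathcal E+\tfrac14\big),
\]
so $\mathcal E\geq\frac19$.

By \eqref{EqSkeleton} and $\frac35\pi\leq\mu\leq\pi$, the spectral gap of $P$ is therefore at least a universal constant. The term $\Gamma^1$ gives $P$ a holding probability of at least $\frac1{48}$ almost everywhere, which keeps its spectrum away from $-1$. Hence $\|P\|_{L_0^2(\mu)}\leq1-c$ for a universal $c>0$. By \eqref{EqMinor}, $\widehat K^{4T}=e^{-32}A_1PA_2+(1-e^{-32})R$ for a Markov kernel $R$ that preserves $\widehat\pi$. The kernels $A_1$, $A_2$ and $R$ preserve means and contract $L^2$ norms. Thus $\|\widehat K^{4T}\|_{L_0^2(\widehat\pi)}\leq1-ce^{-32}$, and $\widehat\tau_\rel=O(T)$.

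(3) Let $T=\lceil\max(8,\kappa,4\ell)\rceil$. Let $\Gamma_x^0$ be the law of $(\gamma_{s\wedge N})_{s\leq T}$ under $\P_x$, restricted to the event $\{N\leq T\}$, and let $\Gamma^0=\int\Gamma_x^0\,\pi(dx)$. Both end marginals of $\Gamma^0$ are at most $\pi$, and $E_{\Gamma^0}\leq Q+\diag(\pi)\leq3Q$. Apply Lemma \ref{LemLift} with $\Gamma=\frac12(\Gamma^0+(\Gamma^0)^{\mathrm{rev}})$ and $\Gamma_x=\frac12\Gamma_x^0$.

For every $x$, the measure $\Gamma_x^0(\gamma_T\in\cdot)$ is at most $\pi$, and it has mass at least $\frac34$ by Markov's inequality. Any two such measures have a common part of mass at least $\frac12$. So any two rows of $P$ have a common part of mass $\frac1{48}$, and by \eqref{EqMinor} any two rows of $\widehat K^{4T}$ have a common part of mass $e^{-32}/48$. This gives $\widehat\tau=O(T)$.
\end{proof}

\section{A Lifting Bound for Spin Systems}\label{SecGeneral}

In this section $\rho$, $M$, $\beta$ and $h$ are arbitrary, subject to the conditions stated before \eqref{EqModel}. No lattice structure is used.

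\subsection{A Generalization of Theorem \ref{ThmMain}}

\begin{assumption}\label{AsmCov}
For all $0\leq b\leq\beta$ and $y\in\R^\Lambda$, we have $0\leq C_b(y)\leq G^\Lambda_b$, where $G_b^\Lambda=C_b(0)$.
\end{assumption}

Let $V_b$ solve $\frac d{db}V_b=V_bMG^\Lambda_b$ with $V_0=I$, and define
\begin{gather*}
v_i(b)=\big[(V_bMG_b^\Lambda MV_b^{\top})(i,i)\big]^{1/2},\qquad v=\max_{i\in\Lambda}\int_0^\beta v_i(b)\,db,\\
w=\frac1n\int_0^\beta\big\langle\one,(M+bMG_b^\Lambda M)\one\big\rangle\,db.
\end{gather*}

\begin{thm}[Lifting Bound for Spin Systems]\label{ThmGeneral}
Under Assumption \ref{AsmCov}, the Gibbs sampler of $\pi_{\beta,h}$ has conductance $\Phi\geq1/(8n(1+2v))$. It has a lift with $\widehat\tau_\rel\leq Cn(1+v)$ and a lift with $\widehat\tau\leq Cn(1+v+w)$, where $C$ is universal.
\end{thm}

Theorem \ref{ThmGeneral} follows at once from Theorem \ref{ThmRouting} and the next proposition.

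\begin{prop}\label{PropRouting}
Under Assumption \ref{AsmCov}, the Gibbs sampler has a routing with congestion at most $4n(1+2v)$ and length at most $2n(1+4w)$.
\end{prop}

\subsection{Proof of Proposition \ref{PropRouting}}

We first construct a path of external fields and then make the spins follow it.

Let $\{W_t\}_{0\leq t\leq\beta}$ be a Brownian motion in $\R^\Lambda$ with $\operatorname{Cov}(W_t)=tM$. For $0\leq u\leq t\leq\beta$ and $y\in\R^\Lambda$, let $\Psi_{u,t}(y)$ solve
\begin{equation}\label{EqSDE}
\Psi_{u,t}(y)=y+\int_u^tM\,m_{\beta-s}(\Psi_{u,s}(y))\,ds+W_t-W_u.
\end{equation}
The drift and its gradient are continuous and bounded, so the equation has a unique solution for each continuous path $W$. The next lemma collects standard facts about stochastic localization.

\begin{lemma}\label{LemLocal}
For $0\leq u\leq t\leq\beta$ and $y\in\R^\Lambda$,
\begin{align}
\E[\pi_{\beta-t,\Psi_{u,t}(y)}]&=\pi_{\beta-u,y},\label{EqMart}\\
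\E[\nabla\Psi_{u,\beta}(y)]&=I+(\beta-u)MC_{\beta-u}(y).\label{EqMeanJac}
\end{align}
If $X\sim\pi$ is independent of $W$ and $Y=h+uMX+W_u$, then the conditional law of $X$ given $Y$ is $\pi_{\beta-u,Y}$.
\end{lemma}

\begin{proof}
Fix $z\in\Omega$. Let $L_t$ be the density of $\pi_{\beta-t,\Psi_{u,t}(y)}$ at $z$ with respect to $\rho^{\otimes\Lambda}$, and let $\xi_t=z-m_{\beta-t}(\Psi_{u,t}(y))$. Since $\partial_b\log Z_b=\frac12\operatorname{tr}(MC_b)+\frac12\langle m_b,Mm_b\rangle$, It\^o's formula gives
\[
d\log L_t=\langle\xi_t,dW_t\rangle-\tfrac12\langle\xi_t,M\xi_t\rangle\,dt.
\]
As $\xi_t$ is bounded, $L_t$ is a martingale. This proves \eqref{EqMart}.

In particular, the integrand in \eqref{EqSDE} has constant expectation, so $\E[\Psi_{u,\beta}(y)]=y+(\beta-u)Mm_{\beta-u}(y)$. The Jacobian of $\Psi_{u,\beta}$ is bounded by Gronwall's inequality, and differentiating in $y$ gives \eqref{EqMeanJac}.

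Finally, the Gaussian law $\mathcal N(uMx,uM)$ has density $\exp(\langle x,\cdot\rangle-\frac u2\langle x,Mx\rangle)$ with respect to $\mathcal N(0,uM)$, even if $M$ is singular. The last claim is then Bayes' formula.
\end{proof}

For a starting configuration $x\in\Omega$ and $0\leq u\leq\beta$, define
\begin{equation}\label{EqPath}
Y_u=h+uMx+W_u,\qquad H_u=\Psi_{u,\beta}(Y_u).
\end{equation}
Thus $H_\beta=Y_\beta$ is a noisy observation of $x$, while $H_0=\Psi_{0,\beta}(h)$ does not depend on $x$. We write $\E_x$ when $x$ is fixed and $\E_\pi$ when $x$ is drawn from $\pi$ independently of $W$.

\begin{lemma}[Speed of the Field]\label{LemSpeed}
The path $u\mapsto H_u$ is continuously differentiable. For every $u$, with $b=\beta-u$, its derivative satisfies
\begin{align}
\E_\pi\big[|\dot H_u(i)|\,\pi_{0,H_u}\big]&\leq v_i(b)\,\pi&&\text{for all }i\in\Lambda,\label{EqSpeed}\\
\E_x\sum_{i}|\dot H_u(i)|&\leq2\big\langle\one,(M+bMG_b^\Lambda M)\one\big\rangle&&\text{for all }x\in\Omega.\label{EqLength}
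\end{align}
\end{lemma}

\begin{proof}
Fix $W$. Subtracting $W_t$ turns \eqref{EqSDE} into the ordinary differential equation $\dot z=Mm_{\beta-t}(z+W_t)$. Its flow $\phi_{u,t}(z)$ is continuously differentiable in $(u,z)$, with
\[
\partial_u\phi_{u,t}(z)=-\nabla\phi_{u,t}(z)\,Mm_{\beta-u}(z+W_u).
\]
Since $H_u=W_\beta+\phi_{u,\beta}(h+uMx)$, the chain rule gives
\begin{equation}\label{EqVelocity}
\dot H_u=D_uM\big(x-m_b(Y_u)\big),\qquad\text{where }D_u=\nabla\Psi_{u,\beta}(Y_u).
\end{equation}

Write $\Sigma_s=C_s(\Psi_{u,\beta-s}(Y_u))$ for $0\leq s\leq b$. Solving the linearized equation gives
\begin{equation}\label{EqSeries}
D_u=I+\sum_{r\geq1}\int_{0<s_1<\cdots<s_r<b}M\Sigma_{s_1}\cdots M\Sigma_{s_r}\,ds_1\cdots ds_r.
\end{equation}
The matrix $V_b$ is given by the same series with $G^\Lambda_s$ in place of $\Sigma_s$. Since $M\geq0$, Assumption \ref{AsmCov} implies $0\leq D_u\leq V_b$.

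Suppose that $x\sim\pi$, and let $\mathcal G_u$ be the $\sigma$-algebra generated by $Y_u$ and $\{W_t-W_u\}_{t\geq u}$. Both $H_u$ and $D_u$ are $\mathcal G_u$-measurable. The increments after time $u$ are independent of $(x,Y_u)$, so by Lemma \ref{LemLocal} the conditional law of $x$ given $\mathcal G_u$ is $\pi_{b,Y_u}$. The vector $x-m_b(Y_u)$ in \eqref{EqVelocity} is therefore conditionally centered, and
\[
\E_\pi[\dot H_u(i)^2\mid\mathcal G_u]=(D_uMC_b(Y_u)MD_u^\top)(i,i)\leq v_i(b)^2.
\]
Lemma \ref{LemLocal} also gives $\E_\pi[\pi_{0,H_u}]=\E_\pi[\pi_{b,Y_u}]=\pi$. Conditioning on $\mathcal G_u$ now proves \eqref{EqSpeed}.

For fixed $x$ the centering is lost, and we use positivity instead. By \eqref{EqVelocity}, $\sum_i|\dot H_u(i)|\leq2\langle\one,D_uM\one\rangle$. The increments after time $u$ are still independent of $Y_u$, so \eqref{EqMeanJac} gives $\E_x[D_u]\leq I+bMG^\Lambda_b$. This proves \eqref{EqLength}.
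\end{proof}

The measure $\pi_{0,y}$ is the product of the measures $\rho_{y(i)}$, where $\rho_a(d\xi)\propto e^{a\xi}\rho(d\xi)$. So each spin can follow its own field.

\begin{lemma}\label{LemJump}
Let $a:[0,\beta]\to\R$ be continuously differentiable. Start a jump process from $\rho_{a(0)}$, and let it jump from $\xi$ into $d\xi'$ at rate $(\dot a(s)(\xi'-\xi))_+\,\rho_{a(s)}(d\xi')$ at time $s$. Then its law at time $s$ is $\rho_{a(s)}$. The expected number of its jumps from $d\xi$ to $d\xi'$ during $ds$ is at most $2|\dot a(s)|\,\rho_{a(s)}(d\xi)\rho_{a(s)}(d\xi')\,ds$.
\end{lemma}

\begin{proof}
If the law at time $s$ is $\rho_a$, the inflow to $d\xi$ minus the outflow is
\[
\rho_a(d\xi)\int\big[(\dot a(\xi-\xi'))_+-(\dot a(\xi'-\xi))_+\big]\rho_a(d\xi')=\dot a\Big(\xi-\int\xi'\rho_a(d\xi')\Big)\rho_a(d\xi).
\]
This equals $\partial_s\rho_{a(s)}(d\xi)$. The rates are bounded, so the forward equation has a unique solution, and the first claim follows. The second follows from the first and $|\xi-\xi'|\leq2$.
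\end{proof}

\begin{proof}[Proof of Proposition \ref{PropRouting}]
Given $x$, draw $W$ and form the path \eqref{EqPath}. Conditionally on $x$ and $W$, make single-site moves in two stages.
\begin{enumerate}
\item Draw $\eta\sim\pi_{0,H_\beta}$. Replace the coordinates of $x$ by those of $\eta$, one at a time and in a fixed order.
\item Starting from $\eta$, let the coordinates evolve independently as in Lemma \ref{LemJump}, with $a(s)=H_{\beta-s}(i)$ at site $i$.
\end{enumerate}
At time $\beta-u$ of the second stage, the configuration has conditional law $\pi_{0,H_u}$. By \eqref{EqMart}, the final configuration has law $\E[\pi_{0,\Psi_{0,\beta}(h)}]=\pi$ for every $x$.

Next, replace each move $z\to z'$ at a site $i$ by two steps $z\to z''\to z'$, where $z''$ is drawn from $K_i(z,\cdot)=K_i(z',\cdot)$. This defines the routing. By Lemma \ref{LemJump} and \eqref{EqLength}, its length is at most
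\[
2\Big(n+2\sup_x\int_0^\beta\E_x\sum_i|\dot H_u(i)|\,du\Big)\leq2n(1+4w).
\]

To bound the congestion, let $x\sim\pi$ and fix a site $i$. Let $\sigma_i(A)$ be the expected number of moves $z\to z'$ at $i$ with $z\in A$, and let $\sigma_i'(A)$ be the expected number with $z'\in A$. Given $H_\beta=Y_\beta$, the configurations $x$ and $\eta$ are independent samples from the same product measure $\pi_{0,H_\beta}$. Hence every configuration in the first stage has law $\pi$, and this stage contributes $\pi$ to each of $\sigma_i$ and $\sigma_i'$. By Lemma \ref{LemJump} and \eqref{EqSpeed}, the second stage contributes at most
\[
2\int_0^\beta\E_\pi\big[|\dot H_u(i)|\,\pi_{0,H_u}\big]du\leq2v\,\pi
\]
to each. Therefore $\sigma_i,\sigma_i'\leq(1+2v)\pi$.

Let $Q_i(dz,dz'')=\pi(dz)K_i(z,dz'')$, which is symmetric. The expected counting measure of the steps $z\to z''$ at site $i$ is at most $(1+2v)Q_i$, and the same holds for the steps $z''\to z'$. Since $\sum_iQ_i\leq2nQ$, the congestion is at most $4n(1+2v)$.
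\end{proof}

\section{Derivation of Theorem \ref{ThmMain} from Theorem \ref{ThmGeneral}}\label{SecDerive}

We return to lattice models and show that $v=O(1)$ and $w=O(\log n)$. For a summable function $F$ on $\Z^d$, let $\widetilde F(k)=\sum_zF(z)e^{\mathrm ik\cdot z}$. Integrals in $k$ are taken against the uniform probability measure on $[-\pi,\pi]^d$. We also write $M$ for the function $J+\alpha\delta_0$, so that $0\leq\widetilde M\leq1+\alpha\leq2$. Define
\[
B=\int\frac{(\widetilde J(k))_+}{(1-\widetilde J(k))^2}\,dk,\qquad
\theta=\begin{cases}B&\text{for Ising spins},\\107B&\text{for continuous spins}.\end{cases}
\]

We use three known inequalities. They hold for every finite system of spins $\epsilon_a=\pm1$ with couplings $\mathcal J_{aa'}\geq0$; brackets denote expectation in zero field.
\begin{enumerate}
\item[(I1)] In any external field, $0\leq\operatorname{Cov}(\epsilon_a,\epsilon_c)\leq\langle\epsilon_a\epsilon_c\rangle$. The lower bound is the FKG inequality, and the upper bound is Corollary 1.3 of \cite{DSS}.
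\item[(I2)] In zero field, the fourth joint cumulant of $\epsilon_{a_1},\ldots,\epsilon_{a_4}$ is at least $-2\sum_c\prod_{r=1}^4\langle\epsilon_{a_r}\epsilon_c\rangle$. This is the tree diagram bound of \cite{Aiz}.
\item[(I3)] If $a\in S$ and $c\notin S$, then $\langle\epsilon_a\epsilon_c\rangle\leq\sum_{a'\in S,\,c'\notin S}\langle\epsilon_a\epsilon_{a'}\rangle_S\,\mathcal J_{a'c'}\langle\epsilon_{c'}\epsilon_c\rangle$, where $\langle\cdot\rangle_S$ refers to the system restricted to $S$. This is the Simon--Lieb inequality \cite{Sim,Lieb}, in the form used in \cite{DT}.
\end{enumerate}
We also use the infrared bound \cite{FSS,FILS}. Both of our interactions are reflection positive, so for both kinds of spins
\begin{equation}\label{EqIR}
0\leq\widetilde G_b(k)\leq\frac1{b(1-\widetilde J(k))},\qquad0<b<\beta_c.
\end{equation}
See Section 3 of \cite{Pan} for this infinite-volume form.

\begin{lemma}\label{LemIneq}
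Every lattice model satisfies Assumption \ref{AsmCov} and has $\beta_c\geq1$. For $b<\beta_c$, the fourth cumulants of $\pi_{b,0}$ satisfy
\begin{equation}\label{EqTree}
u_4(i_1,i_2,i_3,i_4)\geq-2\sum_{j\in\Z^d}\prod_{r=1}^4F_b(j-i_r),
\end{equation}
where $F_b=G_b$ for Ising spins and $F_b=15^{-1/4}(\delta_0+bM*G_b)$ for continuous spins.
\end{lemma}

\begin{proof}
Let $\bar\chi$ be the largest row sum of $G_b^\Lambda$. For Ising spins, Assumption \ref{AsmCov} is (I1), and \eqref{EqTree} follows from (I2). Taking $S$ to be a single site in (I3) gives $\bar\chi\leq1+b\bar\chi$, so $\beta_c\geq1$.

For continuous spins we follow Griffiths \cite{Gri} in writing a spin as a sum of Ising spins. The law of $x_i=\sum_{l\leq L}2^{-l}\epsilon_{i,l}$, with independent signs, tends to $\rho$ as $L\to\infty$. With this law in place of $\rho$, the measure \eqref{EqModel} is a ferromagnetic Ising system in the $\epsilon_{i,l}$, with couplings $b\,2^{-l-l'}M(i,j)$. All moments of the $x_i$ converge as $L\to\infty$. So (I1) gives Assumption \ref{AsmCov} by bilinearity.

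Applying (I3) with $S=\{(j,l)\}$ and summing over the digits of $x_i$ gives
\[
\langle\epsilon_{j,l}\,x_i\rangle\leq2^{-l}\Big(\one_{\{i=j\}}+b\sum_{j'}M(j,j')\langle x_{j'}x_i\rangle\Big).
\]
Insert this in (I2), use $\sum_l2^{-4l}\leq\frac1{15}$ and let $L\to\infty$ to get \eqref{EqTree}. Multiplying the same bound by $2^{-l}$ and summing gives $\bar\chi\leq\frac13(1+2b\bar\chi)$, so again $\beta_c\geq1$.
\end{proof}

The next lemma is Aizenman's mean-field bound on the susceptibility \cite{Aiz}. We repeat the argument because the value of the constant matters here.

\begin{lemma}\label{LemChi}
If $\theta<1$, then $\beta_c<\infty$ and
\[
\chi(b)\leq\frac1{(1-\theta)(\beta_c-b)},\qquad0\leq b<\beta_c.
\]
\end{lemma}

\begin{proof}
For $0<b<\beta_c$, inequality \eqref{EqIR} and the bound $\frac1{1-s}\leq1+\frac{s_+}{(1-s)^2}$ give $\frac13\leq G_b(0)\leq(1+B)/b$. Hence $\beta_c\leq3(1+B)$. We claim that
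\begin{equation}\label{EqError}
\widetilde F_b(0)^2\,(J*F_b*F_b)(0)\leq\theta\,\chi(b)^2.
\end{equation}

For Ising spins, \eqref{EqIR} gives $(J*G_b*G_b)(0)\leq B/b^2$. The left side increases with $b$, so it is at most $B/\beta_c^2\leq B$. This proves \eqref{EqError}.

For continuous spins, $\theta<1$ gives $b\leq\frac72$. Since $\chi\geq\frac13$, we get $1+b\widetilde M(0)\chi\leq10\chi$. Also $0\leq1+b\widetilde M\widetilde G_b\leq4/(1-\widetilde J)$ by \eqref{EqIR}. So the left side of \eqref{EqError} is at most $\frac{1600}{15}B\chi^2\leq\theta\chi^2$.

In finite volume, all covariances in the next display are nonnegative by Griffiths' inequality. Since $M\geq J$, we have
\begin{align*}
\partial_bG^\Lambda_b(0,z)&=\frac12\sum_{i,j\in\Lambda}M(i,j)\operatorname{Cov}(x_0x_z,x_ix_j)\\
&\geq\sum_{i,j\in\Lambda}J(i-j)\Big(G^\Lambda_b(0,i)G^\Lambda_b(j,z)+\frac12u_4(0,z,i,j)\Big).
\end{align*}
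Sum over $z$. By \eqref{EqTree} and \eqref{EqError}, the cumulants contribute at least $-\theta\chi(b)^2$. Integrate in $b$ and let $\Lambda\uparrow\Z^d$. Monotone convergence gives
\[
\chi(b_2)-\chi(b_1)\geq(1-\theta)\int_{b_1}^{b_2}\chi(b)^2\,db,\qquad 0\leq b_1<b_2<\beta_c.
\]
So the nondecreasing function $-1/\chi$ has derivative at least $1-\theta$ almost everywhere. It follows that $1/\chi(b_1)\geq(1-\theta)(b_2-b_1)$, and we let $b_2\uparrow\beta_c$.
\end{proof}

\begin{lemma}\label{LemFourier}
Suppose that $\theta<1$ and that
\begin{equation}\label{EqCondition}
d>4a-2,\qquad\text{where }a=\frac{1+\alpha}{1-\theta}.
\end{equation}
Then $v\leq C$ and $w\leq C\log n$ for all $\Lambda$ and all $\beta\leq\beta_c$, where $C$ depends only on $d$, $J$ and $\rho$.
\end{lemma}

\begin{proof}
Fix $b<\beta_c$ and expand $V_b$ as in \eqref{EqSeries}. All entries are nonnegative, so $v_i(b)$ can only increase if we replace each matrix by the corresponding convolution operator on $\Z^d$. These operators commute, and the series sums to an exponential:
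\begin{equation}\label{EqFourier}
v_i(b)^2\leq\int\exp\Big(2\widetilde M(k)\int_0^b\widetilde G_s(k)\,ds\Big)\widetilde M(k)^2\,\widetilde G_b(k)\,dk.
\end{equation}

Put $A=1/(1-\theta)$, $t=\beta_c-b$, $\omega=\frac14(1-\widetilde J(k))\leq\frac12$ and $r=\max(t,\omega)$. Lemma \ref{LemChi} gives $\widetilde G_s(k)\leq A/(\beta_c-s)$ for all $s<\beta_c$. If $\beta_c-s\leq\omega$, then $s\geq\frac12$, and \eqref{EqIR} gives $\widetilde G_s(k)\leq1/(2\omega)$. Using the first bound for $s\leq\beta_c-r$ and the second for larger $s$, we obtain
\[
\int_0^b\widetilde G_s(k)\,ds\leq A\log\frac{\beta_c}r+\frac12,\qquad\widetilde G_b(k)\leq\frac Ar.
\]
So the integrand in \eqref{EqFourier} is at most $Cr^{-2a-1}$.

By \eqref{EqCondition} we can choose $p$ with $2a-1<p<\min(d/2,\,2a+1)$. Then $r^{-2a-1}\leq t^{p-2a-1}\omega^{-p}$. Both interactions satisfy $\omega\geq c|k|^2$, so $\omega^{-p}$ is integrable. Therefore
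\[
v_i(b)\leq C(\beta_c-b)^{(p-2a-1)/2}.
\]
The exponent is greater than $-1$, which proves that $v\leq C$.

Finally, $M\one\leq2\cdot\one$ and $\langle\one,G^\Lambda_b\one\rangle\leq n\min(n,A/t)$. Hence
\[
w\leq2\beta_c+4\beta_c\int_0^{\beta_c}\min(n,A/t)\,dt\leq C\log n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
We check \eqref{EqCondition} using Appendix \ref{AppWalk}. In case (1) of Assumption \ref{AsmLattice}, $\theta=B<\frac13$, so $a<3$ and $4a-2<10\leq d$. In case (2), $B\to0$ as $d\to\infty$, and we choose $d_0\geq10$ so that $107B<\frac13$ for $d\geq d_0$. In case (3), $B\to0$ as $q\to1$, and we choose $q_0(d)$ so that $107B<\frac13$ for $q\geq q_0(d)$. Here $\alpha=0$, so $a<\frac32$ and $4a-2<4<d$.

Theorem \ref{ThmGeneral} and Lemmas \ref{LemIneq} and \ref{LemFourier} now give the lower bound in part (1), and all of part (2). For the upper bound in part (1), fix a site $i$ and let $S$ be the less likely of the events $\{x_i>0\}$ and $\{x_i\leq0\}$. The chain can leave $S$ only by updating $i$, so $Q(S\times S^c)\leq\pi(S)/(2n)$.

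For part (3), take the same $S$ and any stationary lifted chain. A union bound over the first $t$ steps gives
\[
\P[f(\widehat X_0)\in S,\ f(\widehat X_t)\notin S]\leq t\,\pi(S)/(2n).
\]
The left side is at least $\pi(S)(\frac12-\frac14)$ when $t=\widehat\tau$, and at least $(1-e^{-1})\pi(S)\pi(S^c)\geq\pi(S)/4$ when $t=\widehat\tau_\rel$. In both cases $t\geq n/2$.
\end{proof}

\appendix

\section{Bounds on the Random Walk Integral}\label{AppWalk}

We show that the nearest-neighbor interaction has $B<\frac13$ for $d\geq10$, and $B\to0$ as $d\to\infty$. We also show that the exponential interaction has $B\to0$ as $q\to1$ when $d\geq5$. Both arguments use the inequality $1-\cos s\geq2s^2/\pi^2$ for $|s|\leq\pi$.

For the nearest-neighbor interaction, $\widetilde J=X_d:=\frac1d\sum_{j\leq d}\cos k_j$, where the $k_j$ are independent and uniform. So $B=\E[\psi(X_d)]$ for the convex function $\psi(s)=s_+/(1-s)^2$. For $d\geq10$ we have $X_d=\E[X_{10}\mid X_d]$, and hence $\psi(X_d)\leq\E[\psi(X_{10})\mid X_d]$. It therefore suffices to prove $B<\frac13$ for $d=10$. The variables $\psi(X_d)$ are then uniformly integrable, and $B\to0$ by the law of large numbers.

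Let $X=X_{10}$ and $p_m=\E[X^{2m}]$. We have $\psi(s)\leq s_-+s/(1-s)^2$, and $X$ is symmetric with variance $\frac1{20}$. Thus
\[
B\leq\frac1{2\sqrt{20}}+\sum_{m\geq1}2m\,p_m.
\]
The first term is below $0.112$. The moments of $\cos k_j$ are at most those of a centered Gaussian variable with variance $\frac12$, so $p_m\leq(2m-1)!!/20^m$. This bounds the terms with $m\leq6$ by $0.152$ in total. Since $p_m$ decreases, the terms with $7\leq m\leq20$ contribute at most $378\,p_7<0.040$. For the remaining terms, a Gaussian integral gives
\[
p_m\leq2\,\E[e^{-2m(1-X)}]\leq2\Big(\frac{10\pi}{16m}\Big)^5\leq\frac{64}{m^5}.
\]
They therefore contribute at most $128/(3\cdot20^3)<0.006$. Altogether $B<0.31$.

For the exponential interaction, put $R=\sqrt q/(1-q)$ and $l=2Rk/\pi$. Then
\[
0<\widetilde J(k)=\prod_{j=1}^d\frac1{1+2R^2(1-\cos k_j)}\leq\prod_{j=1}^d\frac1{1+l_j^2}\leq\frac1{1+|l|^2},
\]
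and so
\[
B\leq(4R)^{-d}\int_{\R^d}\big(1+|l|^{-2}\big)^2\prod_{j=1}^d\frac{dl_j}{1+l_j^2}.
\]
The integral is finite for $d\geq5$, and $R\to\infty$ as $q\to1$.

\section{Slow Mixing of the Unlifted Sampler}\label{AppSlow}

We prove the bounds in Example \ref{ExCube}. Write $\Lambda_L=\{-L,\ldots,L\}^d$, take $\beta=\beta_c$ and $h=0$, and let $g(x)=\sum_ix_i$. The Dirichlet form of $g$ is at most $1$, so $\|K^t\|_{L^2_0(\pi)}\geq1-t/\Var_\pi(g)$. This norm is at most $\frac12$ when $t=\tau_\rel$. By reversibility and the Riesz--Thorin theorem, it is also at most $\frac12$ when $t=\tau$. Hence
\[
\min(\tau,\tau_\rel)\geq\tfrac12\Var_\pi(g).
\]

For a finite set $S\ni0$, let
\[
\varphi_b(S)=b\sum_{i\in S,\,j\notin S}G_b^S(0,i)J(i-j).
\]
If $\varphi_b(S)<1$, then (I3), applied to translates of $S$, gives $\chi(b)\leq|S|/(1-\varphi_b(S))$. For continuous spins we apply (I3) to the digits, as in Lemma \ref{LemIneq}. Since $\varphi_b(S)$ is continuous in $b$, it follows that $\varphi_{\beta_c}(S)\geq1$ for every $S$.

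Sum this inequality over $S=\Lambda_0,\ldots,\Lambda_{L-1}$. A pair $(i,j)$ occurs at most $|i-j|_1$ times, and $J$ has a finite first moment. We conclude that $\sum_iG^{\Lambda_L}_{\beta_c}(0,i)\geq cL$. A positive fraction of the sites of $\Lambda_L$ are centers of translates of $\Lambda_{\lceil L/2\rceil}$ contained in $\Lambda_L$. By monotonicity in the volume, $\Var_\pi(g)\geq cnL$.

For the nearest-neighbor Ising model with $d\geq5$, the critical two-point function is of order $|z|^{2-d}$, by the infrared bound and \cite{DP}. Under this hypothesis, Theorem 1 and Remark 1 of \cite{CJN} show that $\Var_\pi(g)$ is of order $nL^2$. This gives the stronger bound in case (1).

\end{document}
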